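# A Single Short Analysis of Adaptive FTRL and Mirror Descent: One Lemma, One Potential, One Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the forward-regret theorem of Joulani, György and Szepesvári for adaptive Follow-the-Regularized-Leader (FTRL) and Mirror Descent (MD). The proof keeps the original generality: the space is any real Hilbert space, and the regularizers may be non-convex, non-smooth, non-monotone and extended-valued. It rests on one inequality between two functions, the larger of which is the proximity term of FTRL and the smaller the proximity term of MD. Both bounds then follow from the same telescoping sum.

## 1 Introduction

Joulani, György and Szepesvári [3, Theorem 1] bound the forward regret of two general algorithms, ADA-FTRL and ADA-MD, and derive many guarantees in online and stochastic optimization from these bounds. The proof in their extended paper [4] treats the algorithms in turn, each with its own one-step lemma and its own summation. The textbook route is divided in the same way. For FTRL it telescopes optimal values, as in the be-the-leader argument [6] and Orabona's regret equality [9, Lemma 7.1]. For MD it telescopes divergences to the comparator (e.g., Orabona and Pál [10]).

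Joint analyses are known for convex regularizers on $\mathbb R^n$. McMahan [7] proves that MD is an instance of FTRL with modified regularizers, and then applies his Strong FTRL Lemma. Closest to this paper, Juditsky, Kwon and Moulines [5] place both methods in one family defined by dual iterates, for a fixed strictly convex regularizer. Both approaches use subgradients and convex duality, and neither covers the assumptions of [3].

Our approach is to track the optimality gap of the comparator in the problem that the algorithm has just solved. This potential serves both algorithms. FTRL carries the whole gap function into the next round, while MD replaces it by a Bregman divergence lying below it. The analysis needs an upper bound on the carried function at the comparator and a lower bound at the next iterate, so it does not matter which of the two is carried.

The resulting proof has one lemma and one summation in place of two of each. It needs no regret equality, three-point identity, dual sequence or equivalence theorem. The lemma itself, proved in Section 2.1, is the classical proximal optimality argument of Chen and Teboulle [1] and Tseng [11]. Our contribution is its use in the comparison (9), which makes the two halves of the theorem one computation.

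Throughout, $\mathcal H$ is a real Hilbert space, and $a_{i:j}=\sum_{t=i}^j a_t$, with empty sums equal to zero. A function $f:\mathcal H\to(-\infty,+\infty]$ is *proper* if $\operatorname{dom}f=\{f<+\infty\}$ is non-empty. For $x\in\operatorname{dom}f$, let
$$f'(x;z)=\lim_{\alpha\downarrow0}\frac{f(x+\alpha z)-f(x)}{\alpha}\in[-\infty,+\infty].$$
We call $f$ *directionally differentiable* if all these limits exist.

**Definition 1** (Bregman divergence [3])**.** For $x,y\in\operatorname{dom}f$ such that $f'(x;y-x)$ exists, put
$$\mathcal B_f(y,x)=f(y)-f(x)-f'(x;y-x).$$
For $y\notin\operatorname{dom}f$, put $\mathcal B_f(y,x)=+\infty$.

An upper bound containing a term $+\infty$ is read as $+\infty$.

## 2 Problem setting: forward linear regret

Fix a convex set $\mathcal X\subset\mathcal H$ and a horizon $T\ge1$. A learner begins at $x_1\in\mathcal X$. In round $t=1,\dots,T$ it sees a vector $g_t\in\mathcal H$ and moves to $x_{t+1}\in\mathcal X$. Its *forward regret* against $x^*\in\mathcal X$ is
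$$\tilde R_T^+(x^*)=\sum_{t=1}^T\langle g_t,x_{t+1}-x^*\rangle .$$
Our arguments concern one realized run, so the vectors and regularizers may be chosen adaptively, and ties may be broken arbitrarily.

### 2.1 Optimality gaps

The following lemma is the only auxiliary result we use.

**Lemma 1** (the gap dominates the divergence)**.** *Let $C\subset\mathcal H$ be convex, let $c:C\to\mathbb R$ be convex, and let $\psi$ be proper and directionally differentiable. Suppose that $G=c+\psi$ is non-negative on $C$ and vanishes at $x\in C$. Then $\mathcal B_\psi(y,x)\le G(y)$ for all $y\in C\cap\operatorname{dom}\psi$.*

*Proof.* For $\alpha\in(0,1]$ and $z=x+\alpha(y-x)$, convexity of $c$ gives
$$0\le\frac{G(z)-G(x)}{\alpha}\le c(y)-c(x)+\frac{\psi(z)-\psi(x)}{\alpha}.$$
Letting $\alpha\downarrow0$ yields $-\psi'(x;y-x)\le c(y)-c(x)$. Add $\psi(y)-\psi(x)$ to both sides. □

## 3 The algorithms: ADA-FTRL and ADA-MD as two extremes

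We recall the algorithms and hypotheses of [3]. ADA-MD has regularizers $r_0,\dots,r_T$. ADA-FTRL has regularizers $q_0,\dots,q_T$ and $p_1,\dots,p_T$, where $x_t$ minimizes $p_t$ over $\mathcal X$; for this algorithm, write $r_0=q_0$ and $r_t=p_t+q_t$. Both start at
$$x_1\in\operatorname*{argmin}_{x\in\mathcal X}\ r_0(x).\tag{1}$$
For $t=1,\dots,T$, their updates are
$$\text{ADA-FTRL:}\qquad x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\ \langle g_{1:t},x\rangle+r_{0:t}(x),\tag{2}$$
$$\text{ADA-MD:}\qquad x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\ \langle g_t,x\rangle+\mathcal B_{r_{0:t}}(x,x_t).\tag{3}$$
Let $S_t=\operatorname{dom}r_{0:t}$ and $C_t=\mathcal X\cap S_t$.

**Assumption 1** (ADA-FTRL)**.** *All $p_t$ and $q_t$ are proper, all $C_t$ are non-empty, and the minima in (1) and (2) are attained. For $t\ge1$, $p_t+r_{0:t-1}$ is directionally differentiable.*

**Assumption 2** (ADA-MD)**.** *All $r_t$ are proper, $x_t\in\operatorname{dom}r_t$, and the minima in (1) and (3) are attained. Every $S_t$ is convex and every $r_{0:t}$ is directionally differentiable. For each $x\in S_t$, the map $y\mapsto r_{0:t}'(x;y-x)$ is finite and concave on $S_t$.*

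At $t=0$ the domain condition is read as $x_1\in\operatorname{dom}r_0$, which is needed for the first update (3) to be defined.

**Theorem 1** (forward regret; [3, Theorem 1])**.** *Let $x^*\in\mathcal X$ and $g_1,\dots,g_T\in\mathcal H$. Under Assumption 1, ADA-FTRL satisfies*
$$\tilde R_T^+(x^*)\le\sum_{t=0}^T\big(q_t(x^*)-q_t(x_{t+1})\big)+\sum_{t=1}^T\big(p_t(x^*)-p_t(x_t)\big)-\sum_{t=1}^T\mathcal B_{p_{1:t}+q_{0:t-1}}(x_{t+1},x_t).\tag{4}$$
*Under Assumption 2, ADA-MD satisfies*
$$\tilde R_T^+(x^*)\le\mathcal B_{r_0}(x^*,x_1)+\sum_{t=1}^T\mathcal B_{r_t}(x^*,x_t)-\sum_{t=1}^T\mathcal B_{r_{0:t}}(x_{t+1},x_t).\tag{5}$$

With the abbreviations of Table 1, both bounds read
$$\tilde R_T^+(x^*)\le Q_{0:T}(x^*)+P_{1:T}(x^*)-\sum_{t=1}^TB_t(x_{t+1}).\tag{6}$$

| Algorithm | $Q_0$ | $Q_t$ | $P_t$ | $B_t$ |
|---|---|---|---|---|
| ADA-FTRL | $q_0-q_0(x_1)$ | $q_t-q_t(x_{t+1})$ | $p_t-p_t(x_t)$ | $\mathcal B_{p_t+r_{0:t-1}}(\cdot,x_t)$ |
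| ADA-MD | $\mathcal B_{r_0}(\cdot,x_1)$ | $0$ | $\mathcal B_{r_t}(\cdot,x_t)$ | $\mathcal B_{r_{0:t}}(\cdot,x_t)$ |

Table 1: Names for the terms of (4) and (5), for $t\ge1$.

*Proof.* We first dispose of infinite values. The sets $C_t$ decrease, and $x_{t+1}\in C_t$, because on $\mathcal X$ the objective of round $t$ is finite exactly on the non-empty set $C_t$. (For ADA-MD, $x_t\in C_{t-1}\cap\operatorname{dom}r_t=C_t$ inductively.) For ADA-FTRL, also $p_t(x_t)\le p_t(x_{t+1})<+\infty$. If $x^*\notin C_T$, some regularizer is infinite at $x^*$ and (6) is trivial. So assume $x^*\in C_T$.

For $t\ge1$, let the *gap* $G_t$ be the objective in (2) or (3) minus its minimum over $\mathcal X$. Put $G_0=Q_0$, which for ADA-FTRL is the gap in (1). Define the *proximity term*
$$D_t=G_{t-1}+P_t\quad\text{for ADA-FTRL},\qquad D_t=B_t\quad\text{for ADA-MD}.\tag{7}$$
For both algorithms and all $y\in C_t$,
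$$G_t(y)=\langle g_t,y-x_{t+1}\rangle+Q_t(y)+D_t(y)-D_t(x_{t+1}),\tag{8}$$
since each side differs from the objective by a constant and vanishes at $x_{t+1}$.

For both algorithms, the two expressions in (7) are ordered:
$$B_t(y)\le G_{t-1}(y)+P_t(y)\qquad\text{for all }y\in C_t.\tag{9}$$

- For ADA-FTRL, $G_{t-1}+P_t$ is non-negative on $\mathcal X$, vanishes at $x_t$, and equals $p_t+r_{0:t-1}$ plus an affine function. So (9) is Lemma 1.
- For ADA-MD, $B_t(y)=\mathcal B_{r_{0:t-1}}(y,x_t)+P_t(y)$. Indeed, $r_{0:t}$ and $r_{0:t-1}$, and hence their difference $r_t$, have finite derivatives at $x_t$ along the segment $[x_t,y]\subset S_t$. For $t=1$ this gives (9) with equality. For $t\ge2$, the concavity in Assumption 2 makes $G_{t-1}-r_{0:t-1}$ finite and convex on the convex set $C_{t-1}$. Lemma 1 then gives $\mathcal B_{r_{0:t-1}}(y,x_t)\le G_{t-1}(y)$, and (9) follows.

Thus $B_t\le D_t\le G_{t-1}+P_t$ on $C_t$ in either case. Take $y=x^*$ in (8), and use the upper bound on $D_t$ at $x^*$ and the lower bound at $x_{t+1}$:
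$$\langle g_t,x_{t+1}-x^*\rangle\le G_{t-1}(x^*)-G_t(x^*)+Q_t(x^*)+P_t(x^*)-B_t(x_{t+1}).\tag{10}$$
Every term is finite, except that $-B_t(x_{t+1})$ may be $+\infty$. Summing over $t$ and using $G_0=Q_0$ and $G_T(x^*)\ge0$ gives (6). □

## 4 Applications

The proof is complete. We record three further consequences of the same computation.

**The exact slack:** Let $W_t=G_{t-1}+P_t-B_t\ge0$ be the slack in (9). Suppose that $x^*\in C_T$ and that every $B_t(x_{t+1})$ is finite. One of the two estimates leading to (10) is always an equality. Hence the right side of (6) exceeds the left side by exactly
$$G_T(x^*)+\sum_{t=1}^TW_t(x_{t+1})\quad\text{for ADA-FTRL},\qquad G_T(x^*)+\sum_{t=1}^TW_t(x^*)\quad\text{for ADA-MD}.$$
The two expressions differ only in the point at which $W_t$ is evaluated.

**Algorithms between the extremes:** Take real-valued $p_t$ and $q_t$, with $p_t$ minimized over $\mathcal X$ at $x_t$ and $p_t+r_{0:t-1}$ differentiable. Use the first row of Table 1 and start from (1). In round $t$, choose any $\lambda_t\in[0,1]$ and suppose that $x_{t+1}$ minimizes $\langle g_t,\cdot\rangle+q_t+D_t$ over $\mathcal X$, where
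$$D_t=\lambda_tB_t+(1-\lambda_t)(G_{t-1}+P_t).$$
Let $G_t$ be the gap of this problem. By induction, $G_t-r_{0:t}$ is affine, so the ADA-FTRL case of (9) applies unchanged. Since $D_t$ lies between the two sides of (9), we obtain (10) and hence (4). A learner may therefore mix FTRL steps and mirror steps freely and keep the bound (4). For convex regularizers, related interpolations and connections appear in [2, 5, 8].

**Composite-objective mirror descent:** The variant of ADA-MD in [4] starts at a minimizer of $q_0$ and then minimizes $\langle g_t,\cdot\rangle+q_t+\mathcal B_{r_{1:t}}(\cdot,x_t)$. Suppose that the regularizers are real-valued with finite directional derivatives, and that $r_{1:t}'(x_t;\cdot)$ is concave. Put
$$Q_t=q_t-q_t(x_{t+1}),\qquad P_t=\mathcal B_{r_t-q_{t-1}}(\cdot,x_t),\qquad D_t=B_t=\mathcal B_{r_{1:t}}(\cdot,x_t).$$
Apply Lemma 1 to $G_{t-1}$ with $\psi=r_{1:t-1}+q_{t-1}$, and add $P_t$ to both sides. This gives (9) and therefore (6), which for such regularizers is the MD bound of [4, Theorem 3].

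## 5 Conclusion and future work

The proximity terms of ADA-MD and ADA-FTRL are the two sides of inequality (9), and telescoping the comparator's optimality gap proves both forward-regret bounds under their original assumptions. It would be interesting to know whether the slack $W_t$, which the learner can compute, can guide the choice of $\lambda_t$ so as to improve on both extremes.
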